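\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Q}{\ensuremath{\mathsf{Q}}}
\newcommand{\T}{\ensuremath{\mathsf{T}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\newcommand{\RP}{\ensuremath{\mathbb{RP}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Memoryless Inertia-Free Control on Closed Manifolds:\\
Necessity of Error Functions and the Exceptional Role of \SO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies memoryless feedback laws that stabilize a fully actuated mechanical system on a closed manifold whatever its inertia is. First, we prove a converse to the stability theorem for proportional-derivative control. In dimension three or more, suppose that a smooth law is locally exponentially stabilizing and attracts a dense set of rest configurations, for every kinetic energy metric. Then its force at rest is the differential of a globally defined function. Second, we determine the manifolds on which a law with bounded gain on an open dense set of configurations can do this with a uniform exponential estimate, without reaching its discontinuities. They are exactly the quotients of a ball by a free involution of its boundary. Among compact connected Lie groups of dimension at least two only $\SO$ qualifies, even if only constant inertia matrices are considered. Finally, on every closed manifold of dimension at least two, uniform convergence is achieved outside a set of volume $O(\sigma^{-2})$, where $\sigma$ is the ratio of the stiffness to the force at the boundary of that set. This order is optimal unless the fundamental group is a free product of copies of $\Z$ and $\Z_2$.
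\end{abstract}

\section{Introduction}

Spacecraft and robots are often operated with a poorly known mass distribution. The standard remedy is a proportional-derivative (PD) law, which combines the differential of a configuration error function with damping. The sum of the kinetic energy and the error function then decreases, whatever the inertia is~\cite{TakAri81,Kod89,WenKre91}.

When the configuration manifold is closed, no smooth feedback is globally stabilizing~\cite{BhaBer00}. Smooth PD laws are almost globally stabilizing on every such manifold~\cite{Kod89}, and the method has been extended to tracking~\cite{BulLew05,NayBan19,WelKum24}. But their convergence is arbitrarily slow near the excluded initial conditions. On $\SO$ this has been overcome by hybrid switching~\cite{Lee12}, and by modifying the command according to the initial state~\cite{LeeChaEun17}.

A simpler solution was found by Lee~\cite{Lee10}, who used the attitude error function
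\begin{align}
\Psi(R)=2-\sqrt{1+\mathrm{tr}[R_d^TR]}.\label{eqn:Lee}
\end{align}
For a fixed command $R_d$, the resulting law has no memory and does not involve the inertia. Its gain is bounded away from the $180^\circ$ errors, where it is discontinuous. A body released from any other attitude never meets the discontinuity, and it converges with an exponential estimate that is uniform in the initial attitude. That paper also stresses how much depends on the choice of an error function. This raises two questions. Must a law that ignores the inertia come from an error function at all? And on which manifolds can any law match the properties of \eqref{eqn:Lee}?

In this paper, we answer both questions for memoryless laws. In dimension at least three, a locally exponentially stabilizing law whose force at rest is densely nonzero and is not a differential has a stable limit cycle for some configuration-dependent inertia. This cycle captures an open set of rest configurations (Proposition \ref{prop:converse}). A law with all the above properties of \eqref{eqn:Lee} exists if and only if the manifold is a ball modulo a free involution of its boundary (Proposition \ref{prop:class}). In dimensions two and three, this leaves only $\RP^2$ and $\RP^3\simeq\SO$. On the other manifolds we construct uniformly convergent laws on slightly smaller domains, and under a condition on the fundamental group we show that the lost volume has the optimal order (Proposition \ref{prop:price}).

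The closest earlier results of the first kind are converse passivity theorems~\cite{ColHog88,Str15,KhoSch18}, from which we take the idea of extracting energy from a controller. They test a controller against all passive environments, whereas our only environment is a kinetic energy metric on the given manifold. The destabilizing effect of nonconservative forces near an equilibrium is classical~\cite{KreMar07}. The geometry behind our second result is related to the theorem that a sufficiently thin manifold with bounded curvature, and bounded boundary curvature, is an interval bundle~\cite{AleBis98}. Here no regularity of the discontinuity set is assumed, and it has to be derived from the dynamics.

Section \ref{sec:dyn} introduces the model and the definitions. The results are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}.

\section{Dynamics of a Mechanical System with Unknown Inertia}\label{sec:dyn}

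Let $\Q$ be a closed connected smooth manifold of dimension $n\geq2$, and let $q_d\in\Q$ be the target. A fixed reference metric defines the norm $\|\cdot\|$, the distance $d$, the volume, and the map $v\mapsto v^\flat$. An \textit{inertia} is a smooth Riemannian metric $g$ on $\Q$. The equation of motion is
\begin{align}
g\,\nabla^g_{\dot q}\dot q=u(q,\dot q).\label{eqn:EOM}
\end{align}
For a left-invariant metric on $\SO$ this is Euler's equation $J\dot\Omega+\Omega\times J\Omega=u$.

A \textit{law} on an open set $L\ni q_d$ is a smooth map $u(q,v)\in\T^*_q\Q$, defined for $q\in L$ and $v\in\T_q\Q$, with $u(q_d,0)=0$. Its \textit{singular set} is $K=\Q\setminus L$. We write
\begin{align*}
F(q)=u(q,0),\qquad P(q,v)=\pair{u(q,v)-F(q)}{v}.
\end{align*}
It is a \textit{PD law} if $F=-d\Psi$ for a function $\Psi$ on $L$, and $P\leq0$. It has \textit{bounded gain} if $u$ and its first derivatives are bounded on $\{q\in L,\ \|v\|\leq r\}$ for each $r$. Such a law may jump across $K$.

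The solution \textit{released from} $q$ is the one with initial state $(q,0)$. A law is \textit{uniform} for $g$ if $(q_d,0)$ is exponentially stable, and there are $C,\lambda>0$ and a dense set $L_g\subset L$ such that the solutions released from $L_g$ remain in $L$ and satisfy
\begin{align}
d(q(t),q_d)+\|\dot q(t)\|\leq Ce^{-\lambda t}d(q(0),q_d)\label{eqn:unif}
\end{align}
for all $t\geq0$. The set $L_g$ and both constants may depend on $g$.

A family of inertias is \textit{rich} if, whenever $p\in\T^*_q\Q$ and $v\in\T_q\Q$ satisfy $\pair{p}{v}>0$, it contains a $g$ for which $gv$ is a positive multiple of $p$. The family of all inertias is rich, and so is the family of left-invariant inertias on a Lie group. Indeed, take $0<\kappa<p\cdot v/|p|^2$ and $w=v-\kappa p$. Then
\begin{align}
J=I-ww^T/(w\cdot v)\label{eqn:rich}
\end{align}
satisfies $Jv=\kappa p$. One eigenvalue of $J$ lies in $(0,1)$ and the others equal one. So on $\SO$, the inertia matrices of physical bodies already form a rich family.

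\section{Inertia-Free Control on a Manifold}\label{sec:main}

\subsection{Necessity of an Error Function}

We first show that an embedded path can be made a trajectory, provided that the energy balance permits it.

\begin{prop}\label{prop:design}
Let $q:[t_0,t_1]\to L$ be a smooth embedding, and let $E>0$ satisfy $\dot E=\pair{u(q,\dot q)}{\dot q}$. Suppose that, outside a compact interval $I\subset(t_0,t_1)$, the curve solves \eqref{eqn:EOM} for an inertia $g$, with $E=\frac12g(\dot q,\dot q)$. Then the whole curve solves \eqref{eqn:EOM} for an inertia $\phi g$, where $\phi=1$ outside any prescribed neighborhood of $q(I)$.
\end{prop}

\begin{proof}
For the inertia $\phi g$, equation \eqref{eqn:EOM} reads
\begin{align*}
\phi\, g\nabla^g_{\dot q}\dot q+\dot\phi\, g\dot q-\tfrac12g(\dot q,\dot q)\,d\phi=u.
\end{align*}
Along the curve, put $\phi=2E/g(\dot q,\dot q)$, and define the covector $d\phi$ by this equation. Pairing the equation with $\dot q$ and using the formula for $\dot E$ gives $\pair{d\phi}{\dot q}=\dot\phi$, so the two prescriptions are consistent. Outside $I$ they give $\phi=1$ and $d\phi=0$. Extend $\log\phi$ affinely in the normal directions of a thin tube, and cut it off.
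\end{proof}

\begin{prop}\label{prop:converse}
Let $n\geq3$, and let $u$ be a law on a connected set $L$. Assume that $F\neq0$ on a dense subset of $L$, and that $(q_d,0)$ is exponentially stable for at least one inertia. If $u$ is not a PD law, then the following statements hold:
\begin{itemize}
\item[(i)] for some inertia, some released solution remains in $L$ and converges to a nonconstant periodic orbit.
\item[(ii)] if $F$ is not exact, or if for each $q$ we have $P(q,v)\leq0$ for all large $\|v\|$, this orbit can be chosen exponentially stable. The failure then persists for all nearby initial configurations and all $C^2$-close inertias.
\end{itemize}
\end{prop}

\begin{proof}
A \textit{motion} is a piecewise smooth curve $\gamma(l)$ in $L$ with a piecewise continuous speed factor $s(l)\geq0$. Its velocity is $s\gamma'$. Its work, and the derivative of the work under a uniform scaling of the speed, are
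\begin{align*}
W&=\int\pair{u(\gamma,s\gamma')}{\gamma'}\,dl,\\
W'&=\int s\,\pair{\partial_vu(\gamma,s\gamma')\gamma'}{\gamma'}\,dl.
\end{align*}
A part with $s=0$ is called \textit{slow}. Going out and back slowly along a path contributes nothing to either integral.

These integrals and their partial integrals are continuous when $\gamma$ converges uniformly and $\gamma',s$ converge boundedly almost everywhere. Since $n\geq3$, general position allows us to approximate a motion in this sense by a smooth embedded motion with $s>0$. The approximation can avoid any given countable union of smooth arcs. A continuous one-parameter family of speed factors can be approximated on a single embedded curve.

\textit{Step 1: a pump and a brake.}
If $F$ is not exact, some slow loop has $W>0$ and $W'=0$. Otherwise $P(q,v)>0$ somewhere. Traversing a short segment with velocity $v$ and returning slowly then gives a loop with $W>0$. Under the second hypothesis of (ii), we may choose $v$ so that $P(q,sv)/s$ is maximal at $s=1$, and then $W'/W\to0$ as the segment shrinks. We call the chosen loop the \textit{pump}, and denote its values of $(W,W')$ by $(w,w')$.

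By exponential stability, the linearization at $(q_d,0)$ has negative trace, that is, $\mathrm{tr}[g^{-1}\partial_vu]<0$. Hence $\pair{\partial_vu\,e}{e}<0$ for some vector $e$, at all states near $(q_d,0)$. The \textit{brake} traverses a short segment in the direction $e$ with speed factor $s\in[0,s_*]$, and returns slowly. For small $s_*$ it has $W\leq0$ and $W'\leq0$. At $s=s_*$ it has $(W,W')=(-a,-b)$ with $a,b>0$. In case (ii) we choose the pump so that $w'/w<b/a$.

\textit{Step 2: a loop without net work.}
Take a large even integer $N$, and choose $k$ with $0<Nw-ka\leq a$. Join $N$ pumps and $k+2$ brakes by a slow path and its reverse. Run $k$ of the brakes at $s_*$, and let the speed of the other two increase from $0$ to $s_*$. Then $W$ changes sign. In case (ii), throughout this family,
\begin{align*}
W'\leq Nw'-kb\leq N(w'-wb/a)+b<0.
\end{align*}
Approximation and the intermediate value theorem give a smooth embedded loop $\bar q(t)$, of some period $T$, with $W=0$. In case (ii) it also has $W'<0$. We keep the approximation $C^1$-close on part of one brake, so that $\pair{\partial_vu\,\dot{\bar q}}{\dot{\bar q}}<0$ on some interval.

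As $N$ is even, the normal bundle of the loop is trivial. Complete $\dot{\bar q}$ to a periodic frame by $e_1,\ldots,e_{n-1}$. Add $\kappa(t)\dot{\bar q}$ to each $e_j$, where $\kappa$ is a large bump function supported in the above interval. The term quadratic in $\kappa$ dominates, so we obtain
\begin{align}
\beta_j=\int_0^T\pair{\partial_vu\,e_j}{e_j}\,dt<0.\label{eqn:beta}
\end{align}

\textit{Step 3: an inertia near the loop.}
Choose tubular coordinates $(\theta,x)$ in which the loop is $\theta=t$, $x=0$, and $\partial/\partial x_j=e_j$ along it. Let $u_\theta(\theta),u_j(\theta)$ be the components of $u$ along the loop. Since $W=0$, the function $u_\theta$ has a periodic primitive $E_0$. Fix distinct numbers $\omega_j\in(0,\pi/T)$, and define
\begin{align*}
g_0&=\Big(1-\sum_j\omega_j^2x_j^2\Big)d\theta^2+\sum_jdx_j^2,\\
g_M&=Mg_0+2\Big(E_0(\theta)-\sum_ju_j(\theta)x_j\Big)d\theta^2.
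\end{align*}
For large $M$, this is a metric on a fixed thin tube. Substitution in the Euler--Lagrange equations shows that $\bar q$ solves \eqref{eqn:EOM} for $g_M$.

As $M\to\infty$, the closed-loop vector field converges in $C^1$, near the orbit, to the geodesic field of $g_0$. The linearization of the latter is $\delta\ddot\theta=0$, $\ddot x_j=-\omega_j^2x_j$. So the limiting Poincar\'e map has the simple multipliers $1$ and $e^{\pm i\omega_jT}$. The multipliers $\mu_0,\mu_j,\bar\mu_j$ for $g_M$, and their eigenvectors, converge accordingly.

Let $\xi,\zeta$ be the complex variations of position and momentum in the Floquet solution for $\mu_j$, where $j\geq1$. The Hamiltonian terms do not contribute to the derivative of $\mathrm{Im}\pair{\zeta}{\bar\xi}$. Therefore
\begin{multline*}
(|\mu_j|^2-1)\,\mathrm{Im}\pair{\zeta(0)}{\bar\xi(0)}\\
=\int_0^T\mathrm{Im}\pair{\partial_qu\,\xi+\partial_vu\,\dot\xi}{\bar\xi}\,dt.
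\end{multline*}
Normalize so that $\xi\to e^{i\omega_jt}e_j$. Then $\mathrm{Im}\pair{\zeta}{\bar\xi}/M\to\omega_j$, and the right side tends to $\omega_j\beta_j$. By \eqref{eqn:beta}, $|\mu_j|<1$ for large $M$.

Over one return, the kinetic energy $H$ changes by the work. Differentiate this identity along the eigenvector $\nu$ for $\mu_0$, to get $(\mu_0-1)\,dH(\nu)=dW(\nu)$. Normalize so that $\nu$ tends to the unit variation of $\dot\theta$. Then $dH(\nu)/M\to1$ and $dW(\nu)\to W'$. In case (ii) it follows that $0<\mu_0<1$, so the orbit is exponentially stable.

\textit{Step 4: reaching the orbit from rest.}
Fix a large $M$, and let $g$ be an inertia equal to $g_M$ near the loop. By the stable manifold theorem, there is a solution $y(t)$ that stays near the orbit and converges to it, with $x\not\equiv0$. Consider the last time at which $|x(t)|^2$ attains a positive regular value. After a time shift, $|x|$ has negative derivative on some interval $[0,\epsilon]$, and $|x(t)|<|x(\epsilon)|$ for $t>\epsilon$. Let $Z$ be the closure of $y([0,\infty))$. The kinetic energy $E_*$ of $y$ at time zero is at least $M/4$.

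Smooth the pump and repeat it indefinitely. Its cumulative work tends to infinity. Let $z$ be the point where the cumulative work last attains a chosen regular value. Measured from $z$, the cumulative work has positive initial derivative and stays positive. These properties survive small perturbations, so we may assume $F(z)\neq0$. Choose $q_1\notin Z$ near $z$ such that $F$ does positive work along every part of the coordinate segment from $q_1$ to $z$.

Now consider the following motion. It begins with the solution released from $q_1$, for a very short time. It goes slowly to $z$, runs $N_1$ pumps, and goes slowly to the brake. It then runs $N_2$ brakes at a common speed $s$, goes slowly to $y(0)$, and continues along $y$.

For large $N_1$, the work on arrival at $y(0)$ exceeds $E_*$ when $s=0$. For large $N_2$, it is below $E_*$ when $s=s_*$. Approximate the middle part by an embedded motion that joins the two end pieces smoothly and otherwise avoids them and $Z$. Then choose $s$ so that the work on arrival is exactly $E_*$.

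Before the brakes, the cumulative work is positive by construction. From there to $y(0)$, it is at least $E_*$ minus a constant independent of $M$ and $N_2$, so it is positive as well. Apply Proposition \ref{prop:design}, with $E$ equal to the cumulative work. The modification can be kept away from the beginning of the motion and from the closure of $y([\epsilon,\infty))$. The whole motion becomes a released solution, and the inertia near the loop is unchanged. This shows (i). In case (ii), an exponentially stable periodic orbit and the points of its basin persist under $C^1$-small changes of the vector field, which completes the proof.
\end{proof}

In particular, let $n\geq3$, and suppose that a law is locally exponentially stabilizing and attracts a dense set of rest configurations in $L$, for every inertia. Then $L$ is connected and $F$ is densely nonzero, so $F=-d\Psi$. It is a PD law if, in addition, it dissipates at high speed or attracts every rest configuration in $L$. This applies to laws that are smooth on all of $\Q$, and it is a converse to the theorem of~\cite{Kod89}.

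\subsection{Structure of the Singular Set}

An unknown inertia can turn the initial acceleration toward any direction in which the force does positive work. The singular set must not block any of these directions. In the next statement, $|\cdot|$ and lengths refer to a coordinate chart.

\begin{prop}\label{prop:cone}
Let $u$ have bounded gain. Suppose that, for each inertia in a rich family, the solutions released from a dense subset of $L$ remain in $L$ for all time. Let $q\in L$, $F(q)\neq0$, and $0<\eta<1$. Suppose that the closed ball of radius $2\rho$ about $q$ lies in the chart, and that
\begin{align}
|F(x)-F(q)|\leq\eta|F(q)|\label{eqn:osc}
\end{align}
whenever $x$ is joined to $q$ by a path in $L$ of length at most $2\rho$. Define the open cone
\begin{align*}
C_\eta(q,p)=\{y:\ |y-q|<\rho,\ \pair{p}{y-q}>\eta|p||y-q|\}.
\end{align*}
Then $L$ is dense in $C_\eta(q,F(q))$. Each point $y\in L$ of this cone is joined to $q$ by a path in $L$ of length at most $2|y-q|$.
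\end{prop}

\begin{proof}
Let $y=q+\ell e$ be in the cone, with $|e|=1$, and let $\epsilon>0$ be small. For $x$ as in \eqref{eqn:osc}, the pairs $(x,F(x))$ lie in a compact set of pairs $(x,p)$ with $\pair{p}{e}>0$. By richness, finitely many open sets cover this compact set, each with an inertia $g$ for which $g^{-1}p$ makes an angle less than $\epsilon/2$ with $e$.

By the gain bound, the solution released from $x$ satisfies $\dot q(t)=t\,g^{-1}F(x)+O(t^2)$, uniformly in $x$, for as long as it remains in $L$. So, if it does remain in $L$, it travels a fixed positive length within the angle $\epsilon$ of $e$.

Start at $q$ and select an inertia as above. Move within $L$, by an arbitrarily small amount, to a point whose released solution remains in $L$. Follow that solution for the fixed length, and repeat. Stop when the solution arcs have total length $\ell$, and keep the total of the small moves below $\epsilon\ell$. The resulting path lies in $L$, has length at most $(1+\epsilon)\ell$, and ends within $2\epsilon\ell$ of $y$. This proves density. If $y\in L$, a final segment reaches $y$ when $\epsilon$ is small.
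\end{proof}

\begin{prop}\label{prop:sing}
Let $L$ be dense. Let $u$ have bounded gain and be uniform for each inertia in a rich family. Then the following statements hold:
\begin{itemize}
\item[(i)] $\|F(q)\|\geq c\,d(q,q_d)$ on $L$, for some $c>0$.
\item[(ii)] $K$ contains a closed $C^1$ hypersurface $\Sigma$ such that $F$ extends continuously to the compact manifold $\hat\Q$ obtained by cutting $\Q$ along $\Sigma$. On $\partial\hat\Q$, it vanishes on tangent vectors and is positive on inward vectors.
\item[(iii)] $\hat\Q$ is contractible, and $\Q$ is double covered by a homotopy sphere. If $\Q$ is a Lie group, it is $\SO$.
\end{itemize}
\end{prop}

\begin{proof}
Fix one inertia $g$ in the family, and let $q\in L_g$. Let $\ell(t)$ be the length in $\T\Q$ of the released solution up to time $t$. Velocities are bounded by \eqref{eqn:unif}, so the gain bound gives $\dot\ell\leq C_1(\|F(q)\|+\ell)$. Choose $T$ with $Ce^{-\lambda T}\leq\frac12$. Then $\frac12d(q,q_d)\leq\ell(T)\leq e^{C_1T}\|F(q)\|$. By continuity, this shows (i).

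For $z\in\Q$, let $\mathcal F_z$ be the set of limits of $F(q_j)$ as $q_j\to z$ in $L$. These sets are nonempty, and their union is compact. Work in a chart away from $q_d$. By (i) and the gain bound, for every $\eta$ the condition \eqref{eqn:osc} holds with a locally uniform $\rho>0$. Passing to limits in Proposition \ref{prop:cone} gives
\begin{align}
|p'-p|\leq C_2|y-z|\label{eqn:limit}
\end{align}
for all $p\in\mathcal F_z$, $y\in C_\eta(z,p)$ and $p'\in\mathcal F_y$.

Suppose that two elements of $\mathcal F_z$ do not have opposite directions. For small $\eta$, their cones share points arbitrarily near $z$, so the elements are equal by \eqref{eqn:limit}. Hence $\mathcal F_z$ consists of one covector, or of two covectors with opposite directions. Let $\Sigma\subset K$ be the set where there are two. It is closed by (i), and $F$ extends continuously to its complement.

Let $z\in\Sigma$, and choose coordinates in which its covectors $p_\pm$ are positive multiples of $\pm dx_1$. Near $z$, every limit covector is close to $p_+$ or to $p_-$, and we call it positive or negative accordingly. Each nearby point of $\Sigma$ has one of each type. By \eqref{eqn:limit}, two sufficiently close points $z',z''\in\Sigma$ cannot lie in each other's cones. Thus, for $p'\in\mathcal F_{z'}$,
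\begin{align}
\pair{p'}{z''-z'}=o(|z''-z'|)\label{eqn:flat}
\end{align}
uniformly as $|z''-z'|\to0$.

Take a small box about $z$ that is narrow compared with its height in the $x_1$ direction. By \eqref{eqn:limit}, its top face carries only positive covectors, and its bottom face only negative ones. So each vertical segment meets $\Sigma$, and by \eqref{eqn:flat} it does so once. It follows from \eqref{eqn:flat} that $\Sigma$ is a $C^1$ graph with tangent spaces $\ker p'$. The covectors are positive above the graph and negative below it. This shows (ii).

Let $q,q'\in L$ be close in $\hat\Q$, away from $q_d$. Then $F(q)$ and $F(q')$ are close, so their cones for $\eta=\frac12$ overlap within a distance $10|q-q'|$. By Proposition \ref{prop:cone},
\begin{align}
d_L(q,q')\leq C_3\,d(q,q'),\label{eqn:qc}
\end{align}
where $d_L$ is the path distance in $L$. This also holds near $q_d$. Consequently the closed-loop vector field is Lipschitz over $\hat\Q$ on sets of bounded velocity.

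By Gr\"onwall's inequality, the map sending $(q(0),t)\in L_g\times[0,T]$ to $q(t)$ is uniformly continuous in the metric of $\hat\Q$. It therefore extends to a homotopy of $\hat\Q$ that starts at the identity. For large $T$, its final image lies in a small ball about $q_d$, by \eqref{eqn:unif}. So $\hat\Q$ is contractible. Since $\Q$ is not, $\Sigma$ is nonempty.

By Lefschetz duality, $\partial\hat\Q$ is a homology sphere, and in particular it is connected. It double covers $\Sigma$, with a free covering involution $\iota$. Gluing two copies of $\hat\Q$ by $\iota$ gives a double cover of $\Q$. By the van Kampen and Mayer--Vietoris theorems, this cover is a simply connected homology sphere, hence a homotopy sphere.

Finally, the Betti numbers of a compact connected Lie group of rank $r$ sum to $2^r$. If $\Q$ is a Lie group, the cover therefore has rank one and equals $\mathsf{SU(2)}$. This shows (iii).
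\end{proof}

Part (i) shows that the design principle of~\cite{Lee10}, that the restoring force should not fade at large errors, is necessary for laws of bounded gain.

\subsection{Uniform Stabilization Without the Inertia}

For existence we use the usual Lyapunov function with a cross term~\cite{BulLew05,Lee10}. We allow the cross term to involve a one-form other than $d\Psi$.

\begin{prop}\label{prop:lyap}
Let $\Psi:L\to[0,1)$ be smooth, with $\{\Psi\leq a\}$ compact for each $a<1$. Let $g$ be an inertia. Suppose that a one-form $\alpha$ on $L$ and a constant $A$ satisfy
\begin{gather*}
A^{-1}d(q,q_d)^2\leq\Psi\leq A\,d(q,q_d)^2,\quad\|\alpha\|^2\leq A\Psi,\\
g^{-1}(\alpha,d\Psi)\geq A^{-1}\Psi,\quad(\nabla^g\alpha)(v,v)\leq A\|v\|^2.
\end{gather*}
Then, for any $k_R,k_\Omega>0$, the law
\begin{align}
u=-k_R\,d\Psi-k_\Omega v^\flat\label{eqn:PD}
\end{align}
is uniform for $g$ with $L_g=L$. The constants in \eqref{eqn:unif} depend only on $A,g,k_R,k_\Omega$.
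\end{prop}

\begin{proof}
The energy $\mathcal W=\frac12g(v,v)+k_R\Psi$ satisfies $\dot{\mathcal W}=-k_\Omega\|v\|^2$. So a solution with $\mathcal W(0)<k_R$ stays in a compact subset of $\T L$. Along it,
\begin{align*}
\tfrac{d}{dt}\pair{\alpha}{v}=(\nabla^g\alpha)(v,v)+g^{-1}(\alpha,u)\leq C_1\|v\|^2-c_1\Psi,
\end{align*}
by Young's inequality. For a small $c_2>0$, the function $\mathcal V=\mathcal W+c_2\pair{\alpha}{v}$ is comparable to $\|v\|^2+d(q,q_d)^2$, and $\dot{\mathcal V}\leq-c_3\mathcal V$. All of the constants depend only on the listed data.
\end{proof}

\begin{prop}\label{prop:class}
The following statements are equivalent:
\begin{itemize}
\item[(i)] some law with bounded gain, on a dense set $L$, is uniform for every inertia.
\item[(ii)] $\Q$ is the union of a closed ball and an interval bundle over a closed $(n-1)$-manifold, glued along their boundaries. Equivalently, $\Q$ is obtained from the ball by identifying boundary points under a smooth free involution.
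\end{itemize}
In this case the law can be taken of the form \eqref{eqn:PD}, with arbitrary positive gains, with $K$ a hypersurface, and with $L_g=L$ for all $g$.
\end{prop}

\begin{proof}
Assume (ii), and let $K$ be the zero section of the interval bundle. Cutting along $K$ gives a closed unit ball, which maps to $\Q$ with an invertible differential at every point. We may place $q_d$ at its center. Put $\Psi=|x|^2$ and $\alpha=d\Psi$. By compactness of the ball, \eqref{eqn:PD} has bounded gain, and Proposition \ref{prop:lyap} applies for every $g$.

Assume (i). If $n=2$, Proposition \ref{prop:sing} gives $\Q=\RP^2$, which satisfies (ii). Let $n\geq3$. The set $L$ is connected, as a dense subset of it is joined to $q_d$ by solutions. By Proposition \ref{prop:converse}, $F=-d\Psi$ on $L$. By \eqref{eqn:qc} and the continuity of $F$ on $\hat\Q$, the function $\Psi$ extends to a $C^1$ function on $\hat\Q$.

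By Proposition \ref{prop:sing}, $\Psi$ decreases inward at the boundary, and its only critical point is $q_d$. So $q_d$ is its minimum, and part (i) of that proposition shows that the minimum is nondegenerate. Let $B$ be a small sublevel ball about $q_d$.

Choose a smooth line field near $\Sigma$ that is transverse to $\Sigma$. A partition of unity gives a smooth vector field $Y$ on $\Q\setminus\Sigma$ with $d\Psi(Y)>0$ away from $q_d$, which is a unit section of this line field near $\Sigma$. The lines spanned by $Y$ then extend smoothly across $\Sigma$.

Outside $B$, $d\Psi(Y)$ has a positive lower bound. So every orbit there reaches $\partial B$ in backward time and $\Sigma$ in forward time. Hence each leaf of the line field in $\Q\setminus\mathrm{int}\,B$ is an arc that crosses $\Sigma$ once and meets $\partial B$ transversally at both ends. These arcs are the fibers of an interval bundle, and the exchange of their endpoints is a smooth free involution.
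\end{proof}

The antipodal involution gives $\RP^n$. Every smooth free involution of $\Sph^1$ or $\Sph^2$ is conjugate to it, so there are no other examples for $n\leq3$.

\subsection{Stabilization on Other Manifolds}

On the remaining manifolds, an open set of configurations has to be given up. To measure how large it must be, define the \textit{stiffness ratio} of a law by
\begin{align*}
\sigma=\frac{\Lambda}{f},\quad\Lambda=\sup_L\|\nabla F\|,\quad f=\liminf_{q\to K}\|F(q)\|.
\end{align*}

\begin{prop}\label{prop:price}
There are constants $C_0,c_0>0$, depending only on $\Q$, $q_d$ and the reference metric, for which the following statements hold:
\begin{itemize}
\item[(i)] for every small $\epsilon>0$ there is a law \eqref{eqn:PD} with bounded gain, $\sigma\leq C_0/\epsilon$, and $\vol K\leq C_0\epsilon^2$. It is uniform for every inertia with $L_g=L$, and the constants in \eqref{eqn:unif} do not depend on $\epsilon$.
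\item[(ii)] suppose that $\pi_1(\Q)$ is not a (possibly empty) free product of copies of $\Z$ and $\Z_2$. If a law with bounded gain is uniform with $L_g=L$ for each inertia in a rich family, then $\vol K\geq c_0\min\{1,\sigma^{-2}\}$.
\end{itemize}
\end{prop}

\begin{proof}
First let $\Q=\Sph^2$, and let $t$ be the round distance from $q_d$. Take $L=\{t<\pi-\epsilon\}$, $\Psi=t^2/(\pi-\epsilon)^2$ and $\alpha=d\Psi$. The Hessian of $\Psi$ is bounded above uniformly and has norm $O(1/\epsilon)$. So Proposition \ref{prop:lyap} gives (i).

On every other closed manifold, a theorem of Weinstein~\cite{Wei68} provides a metric and a point such that no minimizing geodesic from that point has conjugate endpoints. After a diffeomorphism, the point is $q_d$. Let $\tau(\xi)$ be the cut time in the unit direction $\xi$. The exponential map has an invertible differential on the compact set $D=\{t\xi:0\leq t\leq\tau(\xi)\}$. It is injective on the interior of $D$, and the image of the interior has full measure.

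We recall why $\tau$ is semiconcave (compare~\cite{CasRif10}). The cut point in the direction $\xi_0$ is reached by a second minimizing geodesic. The lengths of the geodesics near this second one define a smooth local upper bound $\ell$ for the distance from $q_d$. The two arrival directions differ, so the equation $t=\ell(\exp t\xi)$ has a smooth local solution $t(\xi)$. Just beyond $t(\xi)$ the geodesic is not minimizing. Hence $\tau\leq t(\cdot)$, with equality at $\xi_0$.

The pairs of distinct minimizers form a compact set, because $\exp$ is locally injective on $D$. So these upper bounds are defined on neighborhoods of uniform size and have uniform $C^2$ bounds. In particular, $\tau$ is Lipschitz.

Let $\tau_\epsilon$ be the average of the rotated copies of $\tau$ against a smooth mollifier of width $\epsilon$ on $\mathsf{SO}(n)$, symmetric under inversion. Then $\tau_\epsilon\leq\tau+C_1\epsilon^2$, and $\tau_\epsilon$ has the same integral as $\tau$. Its first derivatives are $O(1)$ and its second derivatives are $O(1/\epsilon)$. Put $r=\tau_\epsilon-C_1\epsilon^2\leq\tau$, and let $L=\exp\{t\xi:t<r(\xi)\}$. Then
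\begin{align*}
\vol K\leq C_2\int(\tau-r)\,d\xi=O(\epsilon^2).
\end{align*}
Let $\chi$ be smooth and nondecreasing, equal to zero near $0$ and to one for $t\geq\frac12\min\tau$. Define
\begin{align*}
\Psi(\exp t\xi)=t^2\left(\frac{1-\chi(t)}{(\max\tau)^2}+\frac{\chi(t)}{r(\xi)^2}\right).
\end{align*}
The factor in parentheses is nondecreasing in $t$, so the field $X=t\,\partial_t$ satisfies $d\Psi(X)\geq2\Psi$. The derivatives of $X$ are bounded independently of $\epsilon$, by compactness of $D$. Thus Proposition \ref{prop:lyap} applies with $\alpha=gX$ and with $A$ independent of $\epsilon$. Moreover, $\|d\Psi\|$ has a uniform positive lower bound near $K$, and the Hessian is $O(1/\epsilon)$. This shows (i).

For (ii) we may assume $\sigma<\infty$. The released solutions contract $L$ within itself. So its preimage in the universal cover is a disjoint union of connected sheets $L_h$, permuted freely by $\Gamma=\pi_1(\Q)$. Put $\rho=c_1\min\{1,1/\sigma\}$ with $c_1$ small, and let $\delta=\rho/100$.

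We claim that no point is within $\delta$ of three sheets. Otherwise, take normal coordinates at its projection. They contain points $q_1,q_2,q_3\in L$ with $|q_i|<\delta$, no two of which are joined in $L$ inside the chart. In particular $d(q_i,K)\leq2\delta$. Integration along a shortest path to $K$ gives $\|F(q_i)\|\geq f-2\Lambda\delta\geq f/2$. The coordinate derivatives of $F$ are $O(\Lambda+\|F\|)$, so \eqref{eqn:osc} holds at each $q_i$ with $\eta=\frac14$.

Among the three unit covectors $F(q_i)/|F(q_i)|$, two have inner product at least $-\frac12$. Their bisector $e$ has inner product at least $\frac12$ with both. So both cones contain a neighborhood of $\rho e/2$. Proposition \ref{prop:cone} joins the two points in $L$ inside the chart, a contradiction.

Next, let $Z=\{x:d(x,L)\geq\delta\}$. The $\delta$-balls about the points of $Z$ lie in $K$. Hence $Z$ is covered by at most $C_3\delta^{-n}\vol K$ balls of radius $2\delta$. Let $Y$ be the two-skeleton of a fixed smooth triangulation. Move it by a random diffeomorphism, obtained by composing the flows of finitely many spanning vector fields for small, smoothly distributed times.

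The preimage of any point under this diffeomorphism has a bounded density. An $O(\delta)$-neighborhood of $Y$ has volume $O(\delta^{n-2})$. So the moved skeleton meets $Z$ with probability at most $C_4\delta^{-2}\vol K$. If $\vol K<\delta^2/C_4$, we may therefore assume that $Y$ misses $Z$.

The preimage $\tilde Y$ of $Y$ is simply connected, and it is covered by the open $\delta$-neighborhoods $U_h$ of the sheets. Consider the nerve of its cover by the components of the sets $U_h\cap\tilde Y$, each labeled by its $h$. By the claim, this nerve is a graph. The nerve of a cover by connected open sets has a fundamental group that is a quotient of that of the space, so the graph is a tree.

The group $\Gamma$ acts freely on the vertices of this tree. After subdivision, the edge stabilizers are trivial and the vertex stabilizers have order at most two. A group that acts on a tree without inversions and with trivial edge stabilizers is a free product of vertex stabilizers and a free group~\cite{Ser80}. This contradicts the assumption on $\Gamma$. So $\vol K\geq\delta^2/C_4$, which shows (ii).
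\end{proof}

\subsection{Properties}

The obstruction in Proposition \ref{prop:class} comes from asking for uniformity and independence of the inertia together. Without uniformity, the laws of~\cite{Kod89} work on every closed manifold. If the inertia is known and $\Q\neq\Sph^2$, one can impose $\ddot y=-2\dot y-y$ in the coordinates $y\in\mathrm{int}\,D$ of the last proof. This law has bounded gain on a dense domain, and it is uniform because released solutions move radially inward.

The results have the following limits. They concern memoryless, time-invariant laws whose singular set depends only on the configuration, and solutions are not continued through that set. So they do not restrict the designs in~\cite{Lee12,LeeChaEun17}. Proposition \ref{prop:converse} uses $n\geq3$ and configuration-dependent inertias, and we do not claim it for constant inertia matrices alone. In contrast, Propositions \ref{prop:sing} and \ref{prop:price}(ii) need only a rich family. The latter bounds the lost volume in terms of the stiffness ratio, not of the settling time.

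\section{Examples}

We consider three cases, which can all be checked without simulation.

\begin{itemize}
\item[(i)] \textit{A rigid body with scalar gains.} The group $\SO$ is the ball of radius $\pi$ with antipodal boundary points identified. For $R_d=I$ and $R=\exp(\theta\hat s)$, the differential of \eqref{eqn:Lee} is $e_R=\sin(\theta/2)\,s$. The law $u=-k_Re_R-k_\Omega\Omega$ of~\cite{Lee10} realizes Proposition \ref{prop:class}, and $\Sigma$ is the set of half-turns.

\item[(ii)] \textit{A rigid body with a matrix gain.} Replace $k_R$ by a symmetric positive definite matrix $K_R$ that is not a multiple of $I$. Choose an axis $s$ that is not an eigenvector of $K_R$. By \eqref{eqn:rich}, some physical inertia matrix has $s\cdot J^{-1}K_Rs<0$. A body released just short of the half-turn about $s$ then has $\ddot\theta>0$, and it runs into the discontinuity.

Moreover, in the coordinates $y=e_R$, the quadratic part of $F$ is $2(K_Ry\times y)\cdot dy$. This form is nonzero and annihilates $y$, so by Euler's identity it is not the differential of a cubic. Hence $F$ is not exact. By Proposition \ref{prop:converse}, for each $k_\Omega>0$ some configuration-dependent inertia produces a stable limit cycle.

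\item[(iii)] \textit{Linkages and several bodies.} An arm with $m\geq2$ revolute joints has $\pi_1=\Z^m$, and $m\geq2$ coupled rigid bodies have $\pi_1=\Z_2^m$. Neither group is a free product of copies of $\Z$ and $\Z_2$. If all constant positive definite inertia matrices are allowed, no analogue of \eqref{eqn:Lee} exists. For large $\sigma$, the least volume that must be given up in the sense of Proposition \ref{prop:price} is of exact order $\sigma^{-2}$.
\end{itemize}

\section{Conclusion}

In dimension at least three, a smooth memoryless law that stabilizes locally exponentially and almost globally from rest, for every kinetic energy metric, derives its restoring force from an error function. Uniform convergence with bounded gain on a dense domain is possible exactly on a ball modulo a free boundary involution. Among compact connected Lie groups of dimension at least two, this singles out $\SO$. On other manifolds the same performance is available outside a set of volume $O(\sigma^{-2})$, and this order is optimal for tori and for products of rotation groups.

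\end{document}
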